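\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usetikzlibrary{automata,positioning}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\NFA}{NFA}
\DeclareMathOperator{\num}{int}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{A short proof of the quadratic VC-dimension bound for nondeterministic automata on words of equal length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $D(q,n)$ be the VC dimension, on binary words of length $n$, of nondeterministic finite automata with $q$ states and one accept state. Kjos-Hanssen, Felix, Kim, Lamb and Takahashi obtained the asymptotic bound $D(q,n)\gtrsim q^2/4$. We give a short proof that
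\[
	D(q,n)\ge \lfloor (q+1)^2/4\rfloor \qquad\text{for } 2\le q<2^{\lfloor n/2\rfloor+1}.
\]
The proof uses one construction and an exact count, with no case distinction. For larger $q$ the dimension has its greatest possible value, $2^n$.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the proof of the main theorem of Kjos-Hanssen, Felix, Kim, Lamb and Takahashi \cite[Theorem 14]{KFKLT}, a quadratic lower bound on the VC dimension of nondeterministic finite automata (NFAs) on words of one length. For words of unrestricted length the question was studied by Ishigami and Tani \cite{IT}. The proof in \cite{KFKLT}, the only earlier one known to us, starts from an automaton of Gruber and Holzer \cite{GH}, folds it onto itself following Hyde and Kjos-Hanssen \cite{HK}, and then prunes it. We start from the same automaton, but save states by letting it ignore leading zeros.

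\subsection{Dimension}

\begin{definition}
A family of sets $\mathcal H$ \emph{shatters} a set $S$ if each $A\subseteq S$ equals $H\cap S$ for some $H\in\mathcal H$. The \emph{VC dimension} $\dim_{\VC}(\mathcal H)$ is the largest size of a shattered set. For a set $X$ we write $\mathcal H\cap X=\{H\cap X\mid H\in\mathcal H\}$.
\end{definition}

\subsection{Automata}

All words are binary, and $a$ always stands for a letter, $0$ or $1$. The empty word is $\lambda$, the reversal of $x$ is $x^R$, and $B_n=\{0,1\}^n$. The \emph{value} of a word is given by
\[
	\num(\lambda)=0,\qquad \num(xa)=2\num(x)+a.
\]
It maps $B_n$ bijectively onto $\{0,\dots,2^n-1\}$. In particular, a word is determined by its length and its value.

\begin{definition}
We write $\NFA'_2(q)$ for the family of languages $L(M)$, where $M$ is an NFA over $\{0,1\}$ with $q$ states, one start state, one accept state and no $\lambda$-transitions. We put
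\[
	D(q,n)=\dim_{\VC}(\NFA'_2(q)\cap B_n).
\]
\end{definition}

Adding an isolated state shows that $D(q,n)\le D(q+1,n)$.

The theorem of \cite{KFKLT} reads $D(q,n)\gtrsim q^2/4$, that is, $D(q,n)\ge(1-o(1))q^2/4$ as $q\to\infty$. Since $D(q,n)\le 2^n$, the length $n$ has to grow with $q$. The automata in that proof have between $m+1$ and $2^{m+1}-1$ states, where $m=\lfloor n/2\rfloor$. Theorem~\ref{thm:main} below covers this range, and smaller $q$ as well, without an error term. Corollary~\ref{cor:all} records the resulting bound with no relation assumed between $n$ and $q$.

\section{Main results}

The automaton of Gruber and Holzer \cite{GH} has two halves. A state in the first half stores the prefix already read, a state in the second half stores the suffix still to come, and each word to be accepted contributes one transition from the first half to the second.

We make two changes. First, we store only the \emph{value} of the prefix. Its length need not be stored, because it is determined by $n$ and the suffix. Thus $k$ states serve $k$ prefixes. Second, we allow suffixes of unequal lengths, namely the leaves of a full binary tree with $t$ internal nodes. Thus $t$ states serve $t+1$ suffixes. Altogether, $k+t$ states shatter $k(t+1)$ words.

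Both devices are standard in other settings. Automata that ignore leading zeros are common in the theory of automatic sequences \cite{AS}, and the leaves of such a tree form a complete suffix code \cite{BPR}. A loop at the start state, on a new letter, is also used in \cite[Theorem 26]{KFKLT}.

\begin{theorem}\label{thm:main}
Let $m=\lfloor n/2\rfloor$ and $2\le q<2^{m+1}$. Then
\[
	\dim_{\VC}(\NFA'_2(q)\cap B_n)\ \ge\ \left\lfloor\frac{(q+1)^2}{4}\right\rfloor\ >\ \frac{q^2}{4}.
\]
\end{theorem}

\begin{proof}
Let $k=\lceil q/2\rceil\le 2^m$ and $t=\lfloor q/2\rfloor\le 2^m-1$.

\emph{The set to be shattered.}
List all words in order of length, and let $V$ consist of the first $t$. Then $V$ is closed under taking suffixes, and its words have length less than $m$. Of the $2t$ words $av$ with $v\in V$, exactly $t-1$ lie in $V$, namely the nonempty words of $V$. Let $C$ consist of the other $t+1$, and let
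\[
	S=\{xy\in B_n\mid \num(x)<k,\ y\in C\}.
\]
Each $y\in C$ has $n-\abs{y}\ge m$, so it admits exactly $k$ choices of $x$. No word has two different suffixes in $C$, since the proper suffixes of a word of $C$ lie in $V$. Hence $\abs{S}=k(t+1)=\lfloor (q+1)^2/4\rfloor$.

\emph{The automaton.}
Given $A\subseteq S$, let $M$ have the $q$ states $p_0,\dots,p_{k-1}$ and $s_v$ for $v\in V$, with start state $p_0$, accept state $s_\lambda$, and transitions
\begin{align}
	p_i&\xrightarrow{\ a\ }p_{2i+a} &&\text{if } 2i+a<k, \label{eq:read}\\
	p_{\num(x)}&\xrightarrow{\ a\ }s_v &&\text{if } xav\in A \text{ and } av\in C, \label{eq:cross}\\
	s_{av}&\xrightarrow{\ a\ }s_v &&\text{if } av\in V. \label{eq:check}
\end{align}
Each word $xav\in A$, with $av\in C$, is accepted: read $x$ by \eqref{eq:read}, then $a$ by \eqref{eq:cross}, then $v$ by \eqref{eq:check}. Conversely, an accepting path uses exactly one transition \eqref{eq:cross}, say the one given by $xav\in A$. The path therefore spells $x'av$ for some $x'$ with $\num(x')=\num(x)$. If it has length $n$, then also $\abs{x'}=\abs{x}$, so $x'=x$. Thus $L(M)\cap B_n=A$, and $S$ is shattered.
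\end{proof}

The order of growth cannot be improved: Ishigami and Tani \cite{IT} showed that $q$-state binary NFAs have VC dimension $\Theta(q^2)$ even when words of all lengths are allowed.

\begin{remark}
For $q=5$ we have $k=3$, $V=\{\lambda,0\}$ and $C=\{1,00,10\}$. For every $n\ge4$, the set $S$ consists of the $n$-digit expansions of the nine numbers $0,1,2,3,4,5,6,8,10$. Here is the automaton that selects $1$, $6$ and $8$, with the transitions \eqref{eq:cross} dashed.
\begin{center}
\begin{tikzpicture}[shorten >=1pt,node distance=2.1cm,on grid,auto]
	\node[state,initial] (p0) {$p_0$};
	\node[state] (p1) [right=of p0] {$p_1$};
	\node[state] (p2) [right=of p1] {$p_2$};
	\node[state,accepting] (s) [below=of p1] {$s_\lambda$};
	\node[state] (s0) [below=of p2] {$s_0$};
	\path[->]
		(p0) edge [loop above] node {$0$} (p0)
		(p0) edge node {$1$} (p1)
		(p1) edge node {$0$} (p2)
		(s0) edge node {$0$} (s);
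	\path[->,dashed]
		(p0) edge node [swap] {$1$} (s)
		(p1) edge node [swap] {$1$} (s0)
		(p2) edge node {$0$} (s0);
\end{tikzpicture}
\end{center}
\end{remark}

\begin{remark}
In \cite{KFKLT} the pruned states are counted by a recursively defined function, which is evaluated and estimated through Hamming weights (Lemmas 11--13 there). A parity argument excludes the unwanted paths created by folding, and the final estimate has three cases. None of these steps is needed in Theorem~\ref{thm:main}, since no state is removed and no path returns from the second half to the first.
\end{remark}

Beyond the range of Theorem~\ref{thm:main} there is nothing to estimate, because all of $B_n$ is shattered. For even $n$ this follows from the theorem. For odd $n$ it follows from the folded automaton of \cite{KFKLT}, with no pruning. The next lemma is theirs, and we include its proof to keep the note self-contained.

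\begin{lemma}[{\cite[proof of Theorem 14]{KFKLT}}]\label{lem:fold}
Let $\emptyset\ne W\subseteq B_m$, and let $T$ be the set of prefixes of words in $W$. Then $D(\abs{T},2m+1)\ge 2\abs{W}^2$.
\end{lemma}

\begin{proof}
Let $A$ be any set of words $xay^R$ with $x,y\in W$. Use $T$ as the set of states, starting and accepting at $\lambda$. For $ua\in T$, join $u$ and $ua$ in both directions with label $a$. For $xay^R\in A$, add $x\xrightarrow{a}y$. An accepting path of odd length must use an added transition, with at least $m$ steps before it and $m$ after it. If its length is $2m+1$, it therefore goes directly to $x$ and returns directly from $y$. So the accepted words of this length are exactly those of $A$.
\end{proof}

\begin{corollary}\label{cor:all}
For all $n\ge0$ and $q\ge2$,
\[
	D(q,n)\ge\min\left(2^n,\ \lfloor (q+1)^2/4\rfloor\right).
\]
In particular, $D(q,n)\ge q^2/4$ whenever $B_n$ has at least $q^2/4$ elements.
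\end{corollary}

\begin{proof}
For $n=0$, we shatter $\{\lambda\}$ by choosing whether the start state is the accept state. For $n\ge1$ and $m=\lfloor n/2\rfloor$, by Theorem~\ref{thm:main} and monotonicity in $q$ it suffices to show $D(2^{m+1}-1,n)\ge 2^n$. This is Theorem~\ref{thm:main} if $n=2m$, and Lemma~\ref{lem:fold} with $W=B_m$ if $n=2m+1$.
\end{proof}

\section{Increasing the word length}

This section is not needed for the results above. It gives two further uses of leading zeros. The first extends \cite[Theorem 23]{KFKLT}, which is the case $n'=n+1$.

\begin{theorem}\label{thm:pad}
For all $q\ge1$ and $n'\ge n\ge0$, we have $D(q,n)\le D(q+1,n')$.
\end{theorem}

\begin{proof}
We may assume $n'>n$. Add a new start state, with a loop labeled $0$ and a transition labeled $1$ to the old start state. This turns a language $L$ into $0^*1L$. So if $q$ states shatter $S\subseteq B_n$, then $q+1$ states shatter $0^{n'-n-1}1S\subseteq B_{n'}$.
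\end{proof}

Although the theorem of \cite{KFKLT} is stated with the constant $1/4$, two of the three cases in its proof lead to the constant $1/2$. In both, the number of states is at most $2^{\lceil n/2\rceil}$. Padding recovers this constant too, uniformly in $n$.

\begin{corollary}
If $2\le q\le 2^{\lceil n/2\rceil}$, then
\[
	D(q,n)\ge 2\left\lfloor\frac{q-\lceil\log_2 q\rceil}{2}\right\rfloor^2=(1-o(1))\frac{q^2}{2}.
\]
\end{corollary}

\begin{proof}
Let $k=\lfloor (q-\lceil\log_2 q\rceil)/2\rfloor$, which we may assume is positive, and let $h=\lceil\log_2 k\rceil$. From $k\le q/2\le 2^{\lceil n/2\rceil-1}$ we get $2h+1\le n$. The $k$ words in $W=\{x\in B_h\mid\num(x)<k\}$ have
\[
	\sum_{j=0}^{h}\left(\left\lfloor\frac{k-1}{2^j}\right\rfloor+1\right)\le 2k+h-1\le q-1
\]
prefixes in total. By Theorem~\ref{thm:pad} and Lemma~\ref{lem:fold}, $D(q,n)\ge D(q-1,2h+1)\ge 2k^2$.
\end{proof}

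\end{document}
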